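\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Dual}{Dual}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\ld}{load}
\newcommand{\OPT}{\mathrm{OPT}}

\title{An $O(n^{3/2+\eps})$ expected time algorithm for many-to-many matching with arbitrary demands and capacities under squared distances in the integer plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given two point sets with $n$ points in total, a \emph{many-to-many matching with demands and capacities} (MMDC) joins each point $v$ to at least $Dem(v)$ and at most $Cap(v)$ distinct points of the other set. It may have $\Theta(n^2)$ pairs. We show that a minimum weight MMDC can still be found, in a compact form, in subquadratic time. Let the coordinates be integers with polylogarithmically many bits, and let $D$ be $n$ plus the total demand. For squared distances in the plane, we give an exact algorithm with expected running time $O(n^{\eps}\sqrt{nD})$, which is always $O(n^{3/2+\eps})$. For Euclidean distances, the same time suffices for additive error $2^{-\log^{O(1)}n}$. For squared distances in any fixed dimension $d$, the expected time is $O(n^{2-2/(d+2)+\eps})$. The main tool is a deterministic minimum cost flow algorithm for networks given as lists of complete bipartite graphs, each with one cost and one capacity per arc. For integer data with polylogarithmically many bits, its time is almost linear in the number of listed vertices.
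\end{abstract}

\section{Introduction}

Given two point sets $A$ and $B$ with $|A|+|B|=n$, and integers $0\le Dem(v)\le Cap(v)\le n$ for each point $v$, a \emph{many-to-many matching with demands and capacities} (MMDC) is a set $M\subseteq A\times B$ in which each $v$ lies in at least $Dem(v)$ and at most $Cap(v)$ pairs. Since $M$ is a set, no pair is used twice. Each pair has a weight $W(a,b)$, and we want to minimize
$$W(M)=\sum_{(a,b)\in M}W(a,b).$$
If all demands are $1$, we get the \emph{limited-capacity many-to-many matching} (LCMM). If the capacities are also dropped, we get the \emph{many-to-many matching} (MM).

Eiter and Mannila \cite{EM} introduced the minimum weight MM as a distance between point sets. Rajabi-Alni and Minaei-Bidgoli \cite{RM} gave an $O(n^3)$ time algorithm for the LCMM, with distances in the plane as their example of weights. For the MMDC, Gabow's algorithm \cite{Gabow} takes $O(n^4)$ time. With integer weights of polylogarithmic length, the flow algorithms of \cite{CKLPPS,BCK} take $n^{2+o(1)}$ time, and a recent preprint \cite{NL} reduces the overhead to a polylogarithmic factor.

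Geometry is known to help when the demands are $1$. The MM can be solved in $O(n\log n)$ time on a line \cite{Col} and in near-quadratic time in the plane \cite{BMS}, and it has a near-linear approximation scheme \cite{BX}. Park and Oh \cite{PO} solve it exactly for planar integer points in about $n^{3/2}$ time. For perfect matchings under squared distances in the plane, scaling gives about $n^{3/2}$ time for integer points \cite{SA}, and there is an approximation scheme with about $n^{5/4}$ time \cite{LR}. For unrestricted demands we know of no published subquadratic bound. Even on a line, the bound stated in \cite{RM1} is $O(n^2)$.

Larger demands express redundancy, as when every sensor has to report to many different base stations. They cause two difficulties. First, the matching can have quadratic size, so it cannot be built one pair at a time. Second, the usual compression of a geometric graph replaces each complete bipartite subgraph by a star \cite{FM,CCCK}, and a star forgets that a pair may be used only once.

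In this paper, we overcome both difficulties. We return the matching in \emph{compact form}: a collection of ordered lists of points of $B$, and for each $a\in A$ some intervals of these lists that partition its partners. The pairs can then be listed in constant time each. Let $D=n+\sum_v Dem(v)$, let $\eps>0$ be fixed, and let the coordinates be integers with $\log^{O(1)}n$ bits. We prove the following bounds on the expected time (Theorem~\ref{main}).
\begin{itemize}
\item In the plane, the time is $O(n^{\eps}\sqrt{nD})$. The matching is optimal for squared distances, and within $2^{-\log^{O(1)}n}$ of optimal for Euclidean distances. The bound ranges from $n^{1+\eps}$ for the LCMM to $n^{3/2+\eps}$ for the largest demands.
\item In any fixed dimension $d$, an optimal matching for squared distances is found in time $O(n^{2-2/(d+2)+\eps})$. This also holds for all \emph{bilinear weights} $W(a,b)=\alpha_a+\beta_b+\langle a,b\rangle$ with integer terms of the same length. For these weights, a smaller exponent would give a smaller exponent for counting point--hyperplane incidences (Observation~\ref{hop}).
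\item For any fixed semialgebraic weight function in the plane whose values are at most $2^{\log^{O(1)}n}$ in absolute value, time $O(n^{3/2+\eps})$ suffices for additive error $2^{-\log^{O(1)}n}$.
\end{itemize}
We do not obtain exact optima for Euclidean distances, and we do not treat arbitrary real coordinates.

The geometric bounds follow from a statement about graphs. If a network is given as a list of complete bipartite graphs, each with one cost and one capacity per arc, then a minimum cost flow can be computed in time almost linear in the number of listed vertices (Theorem~\ref{flow}, again for integers of polylogarithmic length). No small ordinary network can even approximate such a complete bipartite graph. We use instead a few stars whose capacities grow with the square root of their total flow. This condition is convex, and an interior point method can handle it.

Several ingredients come from earlier work. The interior point method follows the $\ell_1$ framework of \cite{CKLPPS} and calls the data structure of \cite{CKLMP}. Repeatedly approximating a residual problem is the scheme used in \cite{AKMSV} for decomposable submodular functions. Our rounding of slacks is a form of cost scaling \cite{GT}, and the geometric recursions follow the sampling methods of \cite{CS,AESW}. We first collect the definitions and the results that we use. Then we present the flow algorithm, and finally the matching algorithm.

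\section{Preliminaries}

An integer is \emph{short} if it has $\log^{O(1)}n$ bits, where $n$ is the size of the instance. The notation $\tO$ hides factors $\log^{O(1)}n$. Arithmetic on short integers, and on algebraic numbers of bounded degree defined by them, takes $\tO(1)$ time. We write $z^+=\max(z,0)$.

A \emph{bundle} $(X,Y,u,c)$ on a node set $V$ consists of nonempty sets $X,Y\subseteq V$ and integers $u\ge1$ and $c$. It stands for one arc $(x,y)$ of capacity $u$ and cost $c$ for every $x\in X$ and $y\in Y$. An ordinary arc is a bundle with $|X|=|Y|=1$. A \emph{bundle network} is a list of bundles together with integer supplies $\sigma(v)$ that sum to zero. Its \emph{size} is $N=|V|+\sum(|X|+|Y|)$, so it has at most $N^2$ arcs.

A \emph{flow} $f$ satisfies $0\le f_e\le u_e$ and has net outflow $\sigma(v)$ at each node $v$. It is a \emph{circulation} if all supplies are zero. On one bundle, $f$ is an $X\times Y$ matrix, and its row and column sums are its \emph{margins}. The cost and the net outflows depend only on the margins.

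For \emph{potentials} $\pi:V\to\mathbb R$, the \emph{slack} of $e=(x,y)$ is $s_e=c_e+\pi(x)-\pi(y)$. Let
$$\Dual(\pi)=-\sum_v\sigma(v)\pi(v)-\sum_e u_e(-s_e)^+ .$$
Every flow satisfies
\begin{equation}\label{dual}
\cost(f)-\Dual(\pi)=\sum_{s_e\ge0}s_ef_e+\sum_{s_e<0}|s_e|(u_e-f_e).
\end{equation}
By linear programming duality, the maximum of $\Dual$ equals the minimum cost $\OPT$. We call a maximizer \emph{optimal}. If the costs are integers, so is $\OPT$.

We use three known results.

\begin{theorem}[\cite{BCK}]\label{static}
In an ordinary network with $m$ arcs and short integer data, an integer minimum cost flow can be computed deterministically in $m^{1+o(1)}$ time.
\end{theorem}

Theorem~\ref{static} also gives shortest path distances when there is no negative cycle. Moreover, it lets us \emph{round} a fractional flow with integer supplies: we get an integer flow of no greater cost that lies between $\lfloor f_e\rfloor$ and $\lceil f_e\rceil$ on each arc.

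A \emph{signed circulation} is a real vector on the arcs with zero net outflow at every node. For lengths $\ell_i>0$, let $\|\Delta\|_\ell=\sum_i\ell_i|\Delta_i|$.

\begin{theorem}[minimum ratio cycle solver, \cite{CKLMP}]\label{dyn}
For some $\kappa=m^{-o(1)}$, $\kappa\le1/8$, there is a deterministic data structure that stores a graph with $m$ arcs, a flow vector $f$, lengths $\ell$, gradients $g$ and a parameter $\zeta>0$, and supports the following operations.
\begin{itemize}
\item \textsc{Update} changes the length and gradient of an arc and returns its flow.
\item \textsc{Step} either certifies that $g\cdot\Delta\ge-\frac18\|\Delta\|_\ell$ for all signed circulations $\Delta$, or adds to $f$ a signed circulation $\Delta$ with $\|\Delta\|_\ell\le\zeta$ and $g\cdot\Delta\le-\kappa\zeta$. It then returns some arcs with their flows, so that every $f_i$ is within $\zeta/\ell_i$ of the value last returned for it (or of its initial value).
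\end{itemize}
If all numbers are fixed-point numbers with $\log^{O(1)}m$ bits, then initialization and $T$ operations take $(m+T)m^{o(1)}$ time, including the output.
\end{theorem}

The solver in \cite{CKLMP} is presented for the updates made by the interior point method of that paper. Its underlying cycle data structure is fully dynamic, so any arc may be updated, by deleting and reinserting it.

A set \emph{crosses} a cell if it meets the cell without containing it.

\begin{theorem}[cuttings, \cite{Cha,CEGS,AM}]\label{cut}
Fix $t$ and $\eps'>0$. Suppose we are given $m$ halfspaces in $\mathbb R^t$, or $m$ semialgebraic sets of bounded complexity with $t=3$. For $\rho\ge2$, one can partition $\mathbb R^t$ in expected time $\tO(m)\rho^{O(1)}$ into $O(\rho^{t+\eps'})$ cells of bounded complexity, each crossed by at most $m/\rho$ of the sets.
\end{theorem}

Now we review the greedy construction of Gale and Ryser \cite{Gale,Ryser}, in the compact form that we need.

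\begin{lemma}\label{real}
Let $u$ be a short integer, and let $r(x)$, $x\in X$, and $t(y)$, $y\in Y$, be integer margins of some real matrix with entries in $[0,u]$. Put $w=|X|+|Y|$. In $\tO(w)$ time we can order $Y$ and find an integer matrix with entries in $[0,u]$ and the same margins, whose rows consist of $O(w)$ constant intervals in total.
\end{lemma}

\begin{proof}
By the max-flow min-cut theorem, nonnegative margins with equal totals are realizable if and only if
\begin{equation}\label{GR}
\sum_{x\in S}r(x)\le\sum_y\min(t(y),u|S|)\quad\text{for all }S\subseteq X.
\end{equation}
Sort $Y$ by nonincreasing $t$, and fill the rows one at a time. For a row with sum $r>0$, let $z_\theta(y)=\min(u,(t(y)-\theta)^+)$, and take the largest integer $\theta\ge0$ with $\sum_yz_\theta(y)\ge r$. Start with the row $z=z_{\theta+1}$. Among the columns with $\theta<t(y)\le\theta+u$, add $1$ to the last ones until the row sum is $r$. Replace $t$ by $t-z$, which is still nonincreasing.

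Let $z'$ be this row in any realization. For an integer $k\le\theta$ we have
$$\min(t(y)-z(y),k)=\min(t(y),k)\ge\min(t(y)-z'(y),k).$$
For $k>\theta$ we have $(t(y)-z(y)-k)^+=(t(y)-u-k)^+\le(t(y)-z'(y)-k)^+$. The rows $z$ and $z'$ have equal sums. So in both cases $\sum_y\min(t(y)-z(y),k)\ge\sum_y\min(t(y)-z'(y),k)$, and \eqref{GR} holds for the remaining rows.

The row $z$ equals $u$ on a prefix and $0$ on a suffix. If its middle part covers $j$ runs of equal values of $t$, then it has at most $j+3$ constant intervals, and these $j$ runs merge into at most two. Hence there are $O(w)$ intervals in total. We keep the runs in a balanced tree with prefix sums and prefix subtraction, and find $\theta$ by binary search.
\end{proof}

\section{The minimum cost flow algorithm on bundle networks}

We begin with the reason why ordinary compression fails.

\begin{observation}
Let $|X|=|Y|=k$. A network that can carry $k^2$ units from $X$ to $Y$, but at most $\gamma$ units from any one $x$ to any one $y$, has at least $k^2/\gamma$ arcs.
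\end{observation}

Indeed, the arcs of capacity greater than $\gamma$ contain no path from $X$ to $Y$, so the other arcs contain a cut.

We first consider a bundle network of size $N$ with short data and zero supplies. Let $-G^*\le0$ be the minimum cost of a circulation, and let $J=\lfloor\log_2|V|\rfloor+1$.

We construct a directed graph $H$ as follows. Each bundle $(X,Y,u,c)$ gets one \emph{hub} for each $\lambda=2^j$ with $|j|<J$. A hub has two new nodes $h^-$ and $h^+$, joined by a \emph{trunk} $(h^-,h^+)$ of cost $c$. It has \emph{spokes} $(x,h^-)$ for $x\in X$ and $(h^+,y)$ for $y\in Y$, all of cost zero. We put $k_e=u\lambda$ on the spokes from $X$, and $k_e=u/\lambda$ on the spokes to $Y$. Let $\hat e$ denote the trunk of a spoke $e$. The graph $H$ has no capacities. Instead, a nonnegative circulation $f$ has the \emph{loads}
$$\ld_e(f)=\frac{f_e^2}{k_ef_{\hat e}}\qquad(0/0=0).$$
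Each load is convex and positively homogeneous in $f$, and therefore subadditive.

\begin{lemma}\label{hub}
(a) A circulation in $H$ with loads at most $L$ gives a circulation on the arcs of the bundle network that has the same cost and carries at most $2JLu$ on each arc of capacity $u$.

(b) There is a circulation in $H$ of cost $-G^*$ with loads at most $8J^7$.
\end{lemma}

\begin{proof}
(a) Let $e$ and $e'$ be the spokes of $x$ and $y$ in one hub. Send $f_ef_{e'}/f_{\hat e}$ from $x$ to $y$. This preserves the margins, and the amount is at most $L\sqrt{k_ek_{e'}}=Lu$. A bundle has fewer than $2J$ hubs.

(b) We route the matrix of an optimal circulation through the hubs, one bundle at a time. By scaling we may take $u=1$. By convexity we may take a $0/1$ matrix, that is, a bipartite graph. Let it have $F>0$ edges.

Classify an edge by $(i,j)$ if its ends in $X$ and $Y$ have degrees in $[2^i,2^{i+1})$ and $[2^j,2^{j+1})$. Some class has $F'\ge F/J^2$ edges. This class meets at most $F/2^i$ nodes of $X$ and at most $F/2^j$ nodes of $Y$. Thus $F'\le F^2/2^{i+j}$, which gives $2^{i+j}\le J^4F'$. Route the class through the hub with $\lambda=2^{i-j}$. Its loads are at most $4\cdot2^{i+j}/F'\le4J^4$.

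Remove the class and repeat. Since $F<4^J$, no edge remains after $2J^3$ repetitions. Subadditivity gives the bound.
\end{proof}

Delete the arcs of $H$ that lie on no directed cycle. If nothing remains, then $G^*=0$. Otherwise let $m=\tO(N)$ be the number of remaining spokes. Using an in-tree and an out-tree in each strongly connected component, we close every arc into a walk through the root. The sum of these walks is an integer circulation with values in $[1,6m]$, and subtree sums compute it in linear time.

Put $\Gamma=256J^7$. Multiply this circulation by $2\eta$ to get $f^0$, where $\eta=2^{-\tO(1)}$ is so small that $f^0$ has loads at most $1/32$ and $|\cost(f^0)|\le1/(8\Gamma)$. Divide the circulation of Lemma~\ref{hub}(b) by $\Gamma$ and add $f^0$. The result $f^*$, which is used only in the analysis, satisfies
\begin{equation}\label{star}
f^*_e\ge2\eta,\qquad \ld_e(f^*)\le\tfrac1{16},\qquad \cost(f^*)\le(\tfrac18-G^*)/\Gamma .
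\end{equation}

Let $G\ge\max(1,G^*)$ be a short integer, let $\beta=24m\Gamma/G$, and let $q\ge4$ be an integer that we fix below. For a positive circulation $f$, put $P_e=\eta/f_e$ and $Q_e=\ld_e(f)^q$. We decrease the function
$$\Phi(f)=\beta\cost(f)+\sum_{\text{spokes }e}\bigl(-\ln f_e-\ln f_{\hat e}+P_e+Q_e\bigr).$$
Let $g(f)=\nabla\Phi(f)$. The lengths of a spoke $e$ and a trunk $i$ are
$$\ell_e(f)=\frac{1+P_e+qQ_e}{f_e},\qquad \ell_i(f)=\frac1{f_i}\sum_{e:\,\hat e=i}(1+qQ_e).$$
Note that a trunk is counted once for each of its spokes. This will pay for updating the spokes when the flow on the trunk changes.

\begin{lemma}\label{dir}
If $g(f)\cdot\Delta\ge-\frac14\|\Delta\|_{\ell(f)}$ for every signed circulation $\Delta$, then $\cost(f)\le(G/4-G^*)/\Gamma$.
\end{lemma}

\begin{proof}
Take $\Delta=f^*-f$ and $\rho_i=f_i^*/f_i$. Since $|\rho_i-1|\le1+\rho_i$, we have
$$0\le g\cdot\Delta+\tfrac14\|\Delta\|_\ell\le\beta(\cost(f^*)-\cost(f))+\sum_eT_e,$$
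where
$$T_e=\tfrac52-\tfrac34(\rho_e+\rho_{\hat e})+P_e\bigl(\tfrac54-\tfrac34\rho_e\bigr)+qQ_e\bigl(\tfrac94\rho_e-\tfrac34\rho_{\hat e}-\tfrac12\bigr).$$
By \eqref{star}, $\rho_e\ge2P_e$, so the term with $P_e$ is less than $1/2$. For the term with $Q_e$, two cases arise.
\begin{itemize}
\item $\ld_e(f)\le1/2$. Then $qQ_e\le1/4$, and the term is at most $\frac9{16}\rho_e\le\frac34\rho_e$.
\item $\ld_e(f)>1/2$. Then $\rho_e^2/\rho_{\hat e}=\ld_e(f^*)/\ld_e(f)\le1/8$. Hence $\frac94\rho_e\le\frac9{8\sqrt8}(1+\rho_{\hat e})\le\frac12(1+\rho_{\hat e})$, and the term is nonpositive.
\end{itemize}
So $T_e\le3$, and $\cost(f)\le\cost(f^*)+3m/\beta=\cost(f^*)+G/(8\Gamma)$. Now apply \eqref{star} and $G\ge1$.
\end{proof}

\begin{lemma}\label{descent}
In $N^{1+o(1)}$ time we can find a circulation $f$ in $H$ with loads at most $2$ and $\cost(f)\le(G/4-G^*)/\Gamma$.
\end{lemma}

\begin{proof}
We first bound $\Phi$. Let $f$ be a positive circulation with maximum load $L$. By Lemma~\ref{hub}(a), $\cost(f)\ge-2JLG^*\ge-2JLG$. Let $k=\max_ek_e$. A trunk $i$ satisfies $f_i\le m\sqrt{Lkf_i}$, so every arc carries at most $m^2Lk$. Hence there is a number $B_0=\tO(m)$, independent of $q$, such that
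$$\Phi(f^0)\le B_0,\qquad \Phi(f)\ge L^q+\max_eP_e-B_0(1+L).$$
Fix $q=\lceil\log_2B_0\rceil+4$. If $L\ge2$, then $L^q\ge8B_0L$ and $\Phi(f)>B_0$. So $\Phi(f)\le B_0$ implies $L<2$, $\Phi(f)\ge-3B_0$ and $P_e\le4B_0$. In particular, all flows and lengths then lie between $2^{-\tO(1)}$ and $2^{\tO(1)}$, and all gradients are at most $2^{\tO(1)}$ in absolute value.

We run the solver of Theorem~\ref{dyn} from $f^0$, padding the graph to at least $N$ arcs if necessary. We keep a stored value $\bar f_i$ for every arc, initially $f_i^0$. The solver is given $\bar g=g(\bar f)$ and $\bar\ell=\ell(\bar f)$. Whenever it returns a value with $|f_i-\bar f_i|\ge\zeta\bar f_i$, we \emph{refresh} the arc: we set $\bar f_i=f_i$ and update all lengths and gradients that depend on $\bar f_i$. Refreshing a spoke changes the spoke and one summand of its trunk. Refreshing a trunk changes the trunk and its spokes. We call \textsc{Step} until it gives the certificate.

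Since $\bar\ell_i\ge1/\bar f_i$, we have $|f_i-\bar f_i|\le2\zeta\bar f_i$ before each step, and $|f_i-\bar f_i|\le3\zeta\bar f_i$ along the whole segment of the step. Apart from the constant $\beta c$, the gradients and lengths are sums of monomials whose exponents are $O(q)$ in absolute value. So along the segment, $g_i$ and $\ell_i$ differ from $\bar g_i$ and $\bar\ell_i$ by $O(q\zeta)\bar\ell_i$. Choose $\zeta=\Theta(\kappa/q)$ so that these differences, including fixed-point rounding, are at most $\frac\kappa2\bar\ell_i$.

Each step then lowers $\Phi$ by at least $\kappa\zeta-\frac\kappa2\zeta=\kappa\zeta/2$. Thus $\Phi\le B_0$ throughout, and the number of steps is $T\le8B_0/(\kappa\zeta)\le N^{1+o(1)}$. As $\kappa/2\le1/16$, the final certificate gives $g\cdot\Delta\ge-\frac3{16}\|\Delta\|_{\bar\ell}\ge-\frac14\|\Delta\|_\ell$. So Lemma~\ref{dir} applies.

It remains to count the updates. The sum of $\bar\ell_i|\Delta_i|$ over all arcs and steps is at most $T\zeta$. Between two refreshes, a spoke contributes at least $\zeta$ to this sum. A trunk with $j$ spokes has $\bar\ell_i\ge j/\bar f_i$, so it contributes at least $j\zeta$. Hence there are $O(T)$ updates.
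\end{proof}

\begin{lemma}\label{approx}
If every capacity is at least $8J$, then in $N^{1+o(1)}$ time we can find integer margins of a circulation in the bundle network with cost at most $-G^*/(144J\Gamma)$.
\end{lemma}

\begin{proof}
Start with a short power of two $G\ge\max(1,G^*)$ and apply Lemma~\ref{descent}. Accept $f$ if $\cost(f)\le-G/(4\Gamma)$. Otherwise $G^*<G/2$, so we halve $G$ and repeat. If $G=1$ is rejected, then the integer $G^*$ is $0$, and we return zero.

Let $f'=f/(36J)$ for the accepted $f$, and round $f'$ to an integer circulation $f''$ in $H$. Its cost is as required. Spread $f''$ over the arcs as in Lemma~\ref{hub}(a), and consider the amount $f''_ef''_{e'}/f''_{\hat e}$ that one hub puts on one arc.
\begin{itemize}
\item If $\min(f'_e,f'_{e'})\le2$, the amount is at most $\min(f''_e,f''_{e'})\le2$.
\item Otherwise, rounding multiplies the two spoke flows by at most $3/2$ and the trunk flow by at least $1/2$. So the amount is at most $\frac92\cdot\frac{2u}{36J}=\frac u{4J}$.
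\end{itemize}
The total on the arc is at most $2J(2+u/(4J))\le u$.
\end{proof}

\begin{theorem}\label{flow}
Consider a bundle network of size $N$ with short integer data and costs at most $C\ge1$ in absolute value. In deterministic $N^{1+o(1)}$ time we can decide whether it has a flow. If it has, we can also find integer margins of a minimum cost flow, and optimal integer potentials of absolute value $O(|V|^2C)$.
\end{theorem}

\begin{proof}
Add a root $z$. Add an arc $(v,z)$ for each $v$ with $\sigma(v)>0$ and an arc $(z,v)$ for each $v$ with $\sigma(v)<0$, of capacity $|\sigma(v)|$ and cost $|V|C+1$. Saturating these arcs gives a flow. Suppose the original network has a flow. Then no optimal flow uses the root, since otherwise the difference of the two flows would contain a negative residual cycle through $z$. Deleting the root arcs cannot decrease $\Dual$, so optimal potentials remain optimal. From now on, $V$, $N$, $C$ and $J$ refer to the enlarged network.

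Let $E=16JN^3C$ and $K=16EN^3C+1$, and multiply all capacities and supplies by $K$. We maintain integer margins of a flow, starting with the flow through the root. Its \emph{excess} is its cost minus $K\cdot\OPT$. The algorithm has two steps.

\medskip\noindent\textbf{Step I.} We reduce the excess to at most $4E$ by repeating the following round.

Apply Lemma~\ref{real} to each bundle $(X,Y,Ku,c)$, and call the resulting flow $f$. Build a balanced binary tree on the ordered set $Y$, and split the constant intervals of the rows into tree intervals. This partitions $X\times Y$ into $\tO(|X|+|Y|)$ \emph{pieces} $\{x\}\times I$, on which $f$ has a constant value $f_{x,I}$. For each tree interval $I$ and each $j\ge0$, form the following two bundles, if they are nonempty:
$$\bigl(\{x:2^j\le Ku-f_{x,I}<2^{j+1}\},\,I,\,2^j,\,c\bigr),\qquad
\bigl(I,\,\{x:2^j\le f_{x,I}<2^{j+1}\},\,2^j,\,-c\bigr).$$
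They form a bundle network $R$ of size $\tO(N)$. It is the residual network of $f$, with capacities rounded down to powers of two.

Let $f$ have excess $\xi$. Half the difference between an optimal flow and $f$ is a circulation in $R$ of cost $-\xi/2$. Decompose it into simple cycles, and discard those that use an arc of capacity less than $8J$. They carry at most $2N^2\cdot8J$ units, so the cost rises by at most $E$.

Apply Lemma~\ref{approx} to the bundles of $R$ with capacity at least $8J$. Add the resulting forward margins to those of $f$, and subtract the backward ones. We get integer margins of a flow whose excess is smaller by at least $(\xi/2-E)^+/(144J\Gamma)$. So $\tO(1)$ rounds suffice.

\medskip\noindent\textbf{Step II.} We extract exact solutions. Construct $f$ and $R$ once more. The arcs of $R$ with capacity greater than $4E$ contain no negative cycle, because such a cycle would lower the cost by more than the excess. Replace each of their bundles by a star, and compute shortest path distances from a new source joined to all of $V$ at cost zero. This gives integer potentials $\pi$ in $[-|V|C,0]$ under which these arcs have nonnegative slack.

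Every other residual arc has residual capacity at most $8E$. So in the scaled network the right side of \eqref{dual} is at most $N^2\cdot8E\cdot2NC<K$. In the original units, $\OPT-\Dual(\pi)<1$. Both numbers are integers, so $\pi$ is optimal.

For the flow, create a node for each bundle and each of its tree intervals $I$. Route the pieces $\{x\}\times I$ of $f/K$ through this node, at cost $c$ per unit. This is a flow in an ordinary network of size $\tO(N)$, with cost less than $\OPT+1$. Round it. Now each $x$ sends at most $u|I|$ units to the node of $I$, and the amounts received by the members of $I$ differ by at most one. Deal the units to the members of $I$ cyclically, one $x$ after another, starting with the members that receive more. Each arc gets at most $u$ units. Hence the rounded margins belong to a flow, and its integer cost equals $\OPT$.
\end{proof}

\section{The minimum weight MMDC algorithm on point sets}

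Let $D$ be an integer with $n\le D\le n+n^2$ such that, if an MMDC exists, some minimum weight MMDC has at most $D$ pairs. The choice $D=n^2$ is always valid.

\begin{observation}\label{size}
For nonnegative weights, $D=n+\sum_vDem(v)$ is valid.
\end{observation}

Indeed, take an optimal MMDC with the fewest pairs. Each of its pairs contains a point whose degree equals its demand.

We construct a network on $A\cup B\cup\{z,z'\}$. Each pair $(a,b)$ is an arc of capacity $1$ and cost $W(a,b)$. There are arcs $(z,a)$ and $(b,z')$ with capacities $Cap(a)-Dem(a)$ and $Cap(b)-Dem(b)$, omitted when these are zero, and an arc $(z',z)$ with capacity $D$. All of these have cost zero. The supplies are
$$\sigma(a)=Dem(a),\quad\sigma(b)=-Dem(b),\quad\sigma(z)=-\sum_{a}Dem(a),\quad\sigma(z')=\sum_bDem(b).$$
The integer flows are exactly the MMDCs with at most $D$ pairs. We never list this network.

Put $\chi=0$ for bilinear weights with integer data, and $\chi=1$ for the other weights. For integer potentials $\pi$, let $s(a,b)=W(a,b)+\pi(a)-\pi(b)$. A \emph{labeled partition} for $\pi$ is a partition of $A\times B$ into blocks $X\times Y$. Each block has an integer label $\tilde s$ such that all its pairs satisfy
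\begin{equation}\label{label}
\tilde s\cdot s(a,b)\ge0,\qquad|\tilde s|\le|s(a,b)|\le32(|\tilde s|+\chi).
\end{equation}
Its \emph{model} is the bundle network with the same nodes and supplies, and a bundle $(X,Y,1,\tilde s)$ for each block. The arcs at $z$ and $z'$ are kept, with their slacks as costs. The model has the same flows as our network; only the costs differ.

\begin{algorithm}
\caption{Minweight MMDC Algorithm$(A,B,Dem,Cap)$}\label{alg}
\begin{algorithmic}[1]
\State Let $\pi$ be a short integer at least $\max|W|$ on $A$, and $0$ elsewhere
\For{$i\gets1$ to $T$}
\State Compute a labeled partition for $\pi$ \Comment Lemma~\ref{dense} or \ref{sparse}
\State Solve its model by Theorem~\ref{flow}, and stop if there is no flow
\State Add the optimal potentials of the model to $\pi$
\EndFor
\State Apply Lemma~\ref{real} to the optimal margins of the last model
\State \Return the intervals with entry $1$
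\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{outer}
Suppose an MMDC exists and $|W|$ is bounded by a short integer. For some $T=\tO(1)$, Algorithm~\ref{alg} returns an MMDC of weight at most $\OPT+\frac12+1056\chi n^2$. Throughout, the potentials are short and at most $TD$ pairs have negative slack.
\end{lemma}

\begin{proof}
Let $\varphi(s,\delta)=(-s-\delta)^+-(-s)^+$. For a change $p$ of the potentials,
$$I_s(p):=\Dual(\pi+p)-\Dual(\pi)=-\sum_v\sigma(v)p(v)-\sum_{e=(x,y)}u_e\,\varphi(s_e,p(x)-p(y)).$$
The optimal potentials $p$ of the model maximize the same expression $I_{\tilde s}$, with labels in place of slacks.

The function $\varphi$ is positively homogeneous and $1$-Lipschitz in $s$, and it does not increase as $s$ moves away from $0$ in either direction. So \eqref{label} gives
$$\varphi(s,\delta)\le\varphi(\tilde s,\delta),\qquad\varphi(\tilde s,\delta/32)\le\varphi(s,\delta)/32+\chi .$$
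Let $\pi+p^*$ be optimal. Then
$$I_s(p)\ge I_{\tilde s}(p)\ge I_{\tilde s}(p^*/32)\ge I_s(p^*)/32-\chi n^2 .$$
Thus $\gap(\pi)=\OPT-\Dual(\pi)$ satisfies $\gap(\pi+p)\le\frac{31}{32}\gap(\pi)+\chi n^2$. The initial gap is at most $2^{\tO(1)}$. So for some $T=\tO(1)$, the last iteration starts with $\gap(\pi)\le\frac1{64}+32\chi n^2$.

For this $\pi$ and a flow $f$, let $w_e(f)$ be $f_e$ if $s_e\ge0$, and $u_e-f_e$ otherwise. Up to a constant, the cost of $f$ in the model is $\sum_e|\tilde s_e|w_e(f)$. By \eqref{dual}, this sum is at most $\gap(\pi)$ for a flow that is optimal for $W$. Hence it is at most $\gap(\pi)$ for the returned flow. By \eqref{dual} and \eqref{label}, the returned weight is at most $\OPT+32\gap(\pi)+32\chi n^2$, as claimed.

By Theorem~\ref{flow}, each iteration adds $O(\log n)$ bits to the potentials. Finally, no pair has negative slack initially. If a slack changes from nonnegative to negative, then $\tilde s+p(a)-p(b)<0$. By \eqref{dual}, every such pair belongs to the optimal flow of the model, which has at most $D$ pairs.
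\end{proof}

It remains to compute labeled partitions. The first construction works for any short potentials.

\begin{lemma}\label{dense}
Let the points lie in $\mathbb Z^d$, and let all data and potentials be short. Suppose $W$ is bilinear, or $d=2$ and $W$ is a short integer multiple of a fixed semialgebraic function, with $|W|$ bounded by a short integer. For $X\subseteq A$ and $Y\subseteq B$ with $|X|,|Y|\le m$, a labeled partition of $X\times Y$ can be computed in expected time $O(m^{2-2/(d+2)}n^\eps)$.
\end{lemma}

\begin{proof}
We use the label $0$ when $|s|<1$, and the label $\pm2^j$, with the sign of $s$, when $2^j\le|s|<2^{j+1}$ and $j\ge0$. So the label is determined by $\tO(1)$ comparisons.

Let $t=d+1$. Represent $a$ by the point $(a,\pi(a))\in\mathbb R^t$, or by $(a,\alpha_a+\pi(a))$ in the bilinear case. For a fixed $b$, each comparison defines a set allowed in Theorem~\ref{cut}. The same holds with the roles of $a$ and $b$ exchanged.

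Let $\rho=\lceil n^{1/h}\rceil$ for a large constant $h$. We may assume $m\le n$, and then round $m$ up to a power of $\rho^{t+1}$. By Theorem~\ref{cut}, we get $\tO(\rho^{t+\eps'})$ cells, each crossed by the sets of at most $m/\rho$ points of $Y$. Every other point of $Y$ has one label on the whole cell. We group these other points by label and output the resulting blocks.

Split the points of $X$ in each cell into groups of size at most $m/\rho^t$. This leaves $\tO(\rho^{t+\eps'})$ subproblems, with sides at most $m/\rho^t$ and $m/\rho$. Treat each of them in the same way with the roles exchanged. We get $\tO(\rho^{2t+2\eps'})$ subproblems with both sides at most $m/\rho^{t+1}$, in expected time $m\rho^{O(1)}$.

Recurse until the subproblems are single pairs. The depth is bounded by a constant, so the total time is $m^{2t/(t+1)+\eps'}\rho^{O(1)}$, where the exponent of $\rho$ does not depend on $h$. Take $h$ large and $\eps'$ small.
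\end{proof}

The second construction is faster when few slacks are negative.

\begin{lemma}\label{sparse}
Let $d=2$, let all data and potentials be short, and let $W$ be bilinear or a short positive integer multiple of the Euclidean distance. If at most $\nu$ pairs have negative slack, where $\nu\ge n$, then a labeled partition can be computed in expected time $O(n^\eps\sqrt{n\nu})$.
\end{lemma}

\begin{proof}
In the bilinear case, absorb $\alpha_a$ and $\beta_b$ into the potentials, and start with the subproblem $A\times B$ and a square $S\supseteq A$.

In the Euclidean case, use nested grids whose side lengths are powers of two, down to $2^{-7}$. Assign each pair of noncoincident points to the coarsest grid in which their squares are at least $100$ side lengths apart. Each square is paired with $O(1)$ squares of its grid. So we get subproblems $X\times Y$ with $\sum(|X|+|Y|)=\tO(n)$. In each of them, $X$ lies in a square $S$ whose distance from $Y$ is at least $100$ times its side. Coincident points form subproblems with $W=0$, which are bilinear.

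Let $\rho=\lceil n^{1/h}\rceil$ for a large constant $h$. Each subproblem has a \emph{parameter} $m\ge|X|,|Y|$, which is a power of $\rho$ and is initially the least such power. If $m=1$, we label the single pair. If $|Y|\le m/\rho$, we split $X$ into $\rho$ parts and recurse with parameter $m/\rho$. Otherwise we proceed as follows.

\medskip\noindent\textbf{Step I.} Form a sample $R$ by taking each $b\in Y$ independently with probability $\min(1,c\rho\ln n/m)$, for a large constant $c$. For $x\in S$ and $b\in Y$, put
$$Z(x)=\max_{b'\in R}\bigl(\pi(b')-W(x,b')\bigr),\qquad F_b(x)=W(x,b)-\pi(b)+Z(x).$$
Then $s(a,b)=(\pi(a)-Z(a))+F_b(a)$.

We cover $S$ by $O(|R|)$ closed cells of bounded complexity, such that one sample point $b_0$ attains $Z$ on each cell. In the bilinear case, triangulate the regions of linearity of $Z$ within $S$. In the Euclidean case, $Z$ defines an additively weighted Voronoi diagram. It has $O(|R|)$ edges, and each region is star-shaped about its site \cite{Sharir}. Cut each region along the rays from its site toward the finite or infinite ends of its edges, and intersect the pieces with $S$. A ray from $b_0$ then meets a cell of $b_0$ in at most one segment.

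Assign each $a\in X$ to one cell containing it. Call $a$ \emph{bad} if $\pi(a)<Z(a)$, that is, if it has negative slack with a sample point. Say that $b$ \emph{conflicts} with a cell if $F_b$ is negative somewhere on it. We accept the sample if
\begin{itemize}
\item $1\le|R|\le8c\rho\ln n$,
\item at most $m/\rho$ points conflict with any one cell, and
\item at most $m/\rho$ points are bad.
\end{itemize}

A cell and its site are described by $O(1)$ real parameters. By the bound on sign patterns \cite{Warren}, only $n^{O(1)}$ subsets of $Y$ can occur as conflict sets. With high probability, $R$ is nonempty and meets each such subset that has more than $m/\rho$ points. No sample point conflicts with a cell, so the second condition then holds.

Let $\nu'$ be the number of negative slacks in $X\times Y$. The expected number of bad points is at most $\nu'c\rho\ln n/m$. By Markov's inequality, the sample is accepted with probability at least $1/2$ whenever
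\begin{equation}\label{few}
\nu'\le\frac{m^2}{8c\rho^2\ln n}.
\end{equation}
We make up to $\lceil c\log_2n\rceil$ trials. If all fail, we finish this subproblem by Lemma~\ref{dense}.

\medskip\noindent\textbf{Step II.} Given an accepted sample, we label the pairs $(a,b)$ in which $a$ is not bad and $b$ does not conflict with the cell of $a$. Write $a$ as a convex combination $\sum_j\lambda_jv_j$. Here the $v_j$ are the vertices of its triangle, or the two ends of the segment through $a$ on the ray from $b_0$. Put
$$U=(\pi(a)-Z(a))+\sum_j\lambda_jF_b(v_j).$$
All terms are nonnegative. In the bilinear case, $F_b$ is affine on the cell, so $s(a,b)=U$.

We claim that $U/2\le s(a,b)\le2U$ in the Euclidean case. By scaling, assume $W(x,b)=\|x-b\|$. Let $r$ be the distance from $b$ to $S$. On $S$, the distance $\|x-b\|$ lies in $[r,1.015r]$, and the $2$-Lipschitz function $F_b$ varies by at most $0.03r$. Two cases arise.
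\begin{itemize}
\item $F_b>r/2$ somewhere on $S$. Then all its values on $S$ are within a factor $2$ of each other.
\item $F_b\le r/2$ on $S$. We have
$$F_b(x)\bigl(2\|x-b\|-F_b(x)\bigr)=\|x-b\|^2-\bigl(\pi(b)-\pi(b_0)+\|x-b_0\|\bigr)^2$$
on the cell. The right side is affine along a ray from $b_0$, since its quadratic terms cancel. On our segment, the factor $2\|x-b\|-F_b(x)$ lies in $[1.5r,2.03r]$.
\end{itemize}
In both cases, $F_b(a)$ is within a factor $2$ of $\sum_j\lambda_jF_b(v_j)$, which proves the claim.

Round each of $\pi(a)-Z(a)$, $\lambda_j$ and $F_b(v_j)$ down to a power of two, leaving zeros unchanged. These are algebraic numbers of bounded degree defined by short integers, so only $\tO(1)$ rounded values can occur. The resulting sum $U'$ satisfies $U'\le U\le4U'$. In the bilinear case, the label is $0$ if $U'=0$, and otherwise it is the largest power of two not exceeding $\max(1,U')$. In the Euclidean case, it is $0$ if $U'<2$, and otherwise it is the largest power of two not exceeding $U'/2$. Both rules satisfy \eqref{label}; for the first, recall that $s(a,b)$ is an integer.

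To form the blocks, group the points $a$ of a cell by their rounded values of $\pi(a)-Z(a)$ and $\lambda_j$. Within a group in a triangle, the label depends only on $b$. In the Euclidean case, sort each group by direction from $b_0$. For a fixed $b$, each $F_b(v_j)$ is a semialgebraic function of bounded complexity of this direction. So the group splits into $\tO(1)$ intervals on which the label is constant. Split these into intervals of a balanced binary tree on the group, and output one block for each tree interval and label. Steps I and II together take $m\rho^{O(1)}$ time.

\medskip\noindent\textbf{Step III.} The remaining pairs have a bad point or a conflict. Pair the bad points with $\rho$ parts of $Y$. Split the other points of each cell into parts of size at most $m/\rho$, and pair each part with the conflict set of the cell. This gives $O(\rho\log n)$ disjoint subproblems with parameter $m/\rho$, on which we recurse.

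The depth is bounded by a constant, so the parameters of all subproblems sum to $\tO(n\rho)$. Hence the three steps take $n\rho^{O(1)}$ time in total. With high probability, every subproblem passed to Lemma~\ref{dense} violates \eqref{few}, so it has $m^{3/2}=\tO(\rho\sqrt{m\nu'})$. These subproblems are disjoint. By the Cauchy--Schwarz inequality,
$$\sum m^{3/2}\le\tO(\rho)\sqrt{\textstyle\sum m\cdot\sum\nu'}\le\rho^{O(1)}\sqrt{n\nu}.$$
For large $c$, the exceptional event adds a negligible amount to the expected time. The exponents of $\rho$ do not depend on $h$, so taking $h$ large completes the proof.
\end{proof}

\begin{theorem}\label{main}
Fix $d$ and $\eps>0$. Let $A,B\subset\mathbb Z^d$ have $n$ points in total, with coordinates of $\log^{O(1)}n$ bits and arbitrary integer demands and capacities between $0$ and $n$. Let $2^{-\log^{O(1)}n}\le\delta\le1$. There is a Las Vegas algorithm that reports that no MMDC exists, or returns an MMDC in compact form, with the following guarantees.
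\begin{enumerate}
\item[(a)] Let $d=2$ and $D=n+\sum_vDem(v)$. For $W(a,b)=\|a-b\|^2$, the MMDC has minimum weight. For $W(a,b)=\|a-b\|$, its weight is at most $\OPT+\delta$. The expected time is $O(n^\eps\sqrt{nD})$, and hence $O(n^{3/2+\eps})$.
\item[(b)] For squared distances, and for all bilinear weights with short integers $\alpha_a$ and $\beta_b$, the MMDC has minimum weight. The expected time is $O(n^{2-2/(d+2)+\eps})$.
\item[(c)] Let $d=2$, and let $W$ be a fixed semialgebraic function on $\mathbb R^2\times\mathbb R^2$, defined over $\mathbb Q$, with $|W|\le2^{\log^{O(1)}n}$ on $A\times B$. The weight is at most $\OPT+\delta$, and the expected time is $O(n^{3/2+\eps})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Squared distances become bilinear when we put $\alpha_a=\|a\|^2$ and $\beta_b=\|b\|^2$ and replace $a$ by $-2a$. For bilinear weights $\chi=0$ and all weights are integers, so Lemma~\ref{outer} gives a minimum weight MMDC. For the other weights, first multiply $W$ by $\lceil1100n^2/\delta\rceil$. Lemma~\ref{outer} then gives error at most $\delta$ in the original units.

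For (b) and (c), take $D=n^2$ and use Lemma~\ref{dense}. For (a), use Observation~\ref{size}, and apply Lemma~\ref{sparse} with $\nu=TD=\tO(D)$. The size $N$ of a model is bounded by the time spent building it, and also by $O(n^2)$. So Theorem~\ref{flow} solves it in time $N\cdot n^{o(1)}$. There are $\tO(1)$ iterations, and Lemma~\ref{real} produces the compact form in time $\tO(N)$.
\end{proof}

For bilinear weights, prefix sums along the lists of the compact form give the minimum weight itself within the same time.

\begin{observation}\label{hop}
Three computations of a minimum MMDC weight with bilinear weights in $\mathbb Z^d$ count the incidences between given points $(a,\alpha_a)\in\mathbb Z^{d+1}$ and given hyperplanes $x_{d+1}+\beta_b+\langle(x_1,\dots,x_d),b\rangle=0$ with integer coefficients.
\end{observation}

To see this, take all demands $0$ and all capacities $n$, and allow repeated points in $A$ and $B$, which affects none of the proofs. With the weights $W(a,b)-\theta$, the minimum is $w(\theta)=-\sum_{a,b}(\theta-W(a,b))^+$. So $2w(0)-w(1)-w(-1)$ is the number of pairs with $W(a,b)=0$. This is an integer form of Hopcroft's problem, and the exponent in Theorem~\ref{main}(b) is that of the classical algorithm for it \cite{Cha}. The reduction uses the terms $\alpha_a$ and $\beta_b$, so it does not show that our bound is optimal for plain squared distances.

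\section*{Data Availability}
This work uses no data.

\end{document}
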